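# Dynamic Location with Barriers in the Plane: A Complexity Dichotomy and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single facility has to be placed in a polygonal region at each of $T$ time-steps, minimizing the weighted distances to time-dependent demand points plus the cost of relocation. The holes of the region are barriers to both location and travel. The complexity of this problem is determined for every fixed rational polyhedral gauge. If the fundamental directions of the gauge lie on two lines, there is a Finite Dominating Set (FDS) of polynomial size and a polynomial algorithm for arbitrary polygonal barriers. Otherwise the problem is NP-hard in every fixed region with at least one hole. For the Euclidean norm it is NP-hard with one square barrier and one demand point per time-step. For each of these distance measures, a fully polynomial-time approximation scheme is given for arbitrary polygonal regions and arbitrary non-negative weights.

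**Keywords:** dynamic location, barriers, polyhedral gauge, finite dominating set, approximation scheme

## 1 Introduction

Maier and Hamacher [MH15] model the movement of staff at a public event by a dynamic median problem, and derive an FDS of size exponential in the time horizon. In the unobstructed plane their problem is also a linear program. At the end of their paper they point out that a guard must walk around an obstacle such as a lake, and they propose dynamic location with barriers as a research topic. Barrier distances are not convex, so the linear program is lost. It is then no longer clear whether the exponential dependence on $T$ can be avoided.

We answer this question for every fixed polyhedral gauge with rational extreme points, symmetric or not. Let $R$ be the number of lines spanned by its fundamental directions, and let $L$ be the input length.

- For $R=2$ the problem is solvable in polynomial time, with any number of polygonal barriers of any shape (Theorem 5.1).
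- For $R\ge3$ it is NP-hard in *every* fixed polygonal region with a hole (Theorem 5.4). It can be solved in time $L^{\mathcal O(T)}$, and under the Exponential Time Hypothesis (ETH) the exponent has to be linear in $T$.
- For the Euclidean norm it is NP-hard in a square with one square hole, even with one demand point per time-step (Theorem 5.5).
- In all these cases a $(1+\varepsilon)$-approximation can be found in time polynomial in $L$ and $1/\varepsilon$. In the hard cases, ETH implies that a power of $1/\varepsilon$ is necessary (Theorem 6.2).

Section 2 reviews related work and Section 3 defines the model. Section 4 describes the barrier distance and a dynamic program. The dichotomy is proved in Section 5 and the approximation scheme in Section 6. Section 7 lists remaining questions.

## 2 Literature Summary

Planar dynamic location was studied by Wesolowsky [Wes73] and by Drezner and Wesolowsky [DW91], among others. Our objective is the median objective of [MH15]. Linear programming formulations for block norms are due to Ward and Wendell [WW85].

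Location with barriers goes back to Katz and Cooper [KC81]; see Klamroth [Kla02] for an overview. Larson and Sadiq [LS83] found a grid of candidates for the Manhattan metric, and Hamacher and Klamroth [HK00] discretized the single facility problem for block norms. Kepalas and Žilinskas [KZ25] solve a location-allocation problem with barriers by branch and bound. These models have no cost between new facilities. Our FDS extends the grid of Larson and Sadiq by reflecting its lines at the boundary.

Interacting facilities have been studied under restrictions on location which leave travel free. Maier and Hamacher [MH19] prove APX-hardness for general interactions and give approximation algorithms. Maier, Ullmert and Hamacher [MUH18] derive an FDS when the interactions form a tree. To our knowledge, the complexity of the dynamic problem with barriers to travel has not been determined before.

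The closest hardness result known to us is that of Dror et al. [DELM03] for touring a sequence of non-convex polygons. It builds on the idea of Canny and Reif [CR87] of storing choices in the offsets of parallel paths, and so do our reductions. There the instance is encoded in a growing number of polygons. Here the region is fixed in advance, and only demand points and weights are available. Our approximation scheme combines exponential grids, as in [HM04], with random thresholds, as used for the 0-extension problem [CKR05].

## 3 Problem Formulation

A *region* $\Omega\subset\mathbb R^2$ is a closed simple polygon from which the interiors of finitely many *holes* are removed. The holes are disjoint closed simple polygons in its interior. The vertex set of $\Omega$ is $\mathcal V$, and $n:=|\mathcal V|$.

A compact convex set $B$ with $0\in int(B)$ defines the *gauge* $\gamma(u):=\inf\{\mu>0:u\in\mu B\}$. The *barrier distance* $d(x,y)$ is the infimum of the $\gamma$-lengths of rectifiable paths from $x$ to $y$ in $\Omega$. Reversing a path multiplies its length by at most
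$$\alpha:=\max_{u\neq0}\gamma(-u)/\gamma(u).$$

For each time-step $t\in\{1,\dots,T\}$ we are given demand points $q_{t1},\dots,q_{tM}\in\Omega$ with weights $w_{tm}\ge0$. The set of all demand points is $\mathcal D$. Relocation after step $t$ costs $v_t>0$ per unit distance. The *dynamic single facility problem with barriers* is
$$\min_{X\in\Omega^T}F(X):=\sum_{t=1}^{T-1}v_t\,d(x_t,x_{t+1})+\sum_{t=1}^{T}\sum_{m=1}^{M}w_{tm}\,d(x_t,q_{tm}).\tag{1FDynBar}$$
All coordinates and weights are rational, with total encoding length $L$. The gauge is fixed. A finite set $Z\subset\Omega$ is an *FDS* if $Z^T$ contains an optimal solution.

We call $\gamma$ *polyhedral* if $B$ is a polygon with rational extreme points. These points are the *fundamental directions*, and $R\ge 2$ is the number of lines through $0$ containing one of them. Block norms are the symmetric polyhedral gauges, and a block norm has $R=2$ exactly if $B$ is a parallelogram.

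Let $\nu_l$ denote the extreme points of the polar polygon $B^\circ$. Then $\gamma(u)=\max_l\langle\nu_l,u\rangle$, and $\gamma$ is linear on each cone $K_l:=\{u:\gamma(u)=\langle\nu_l,u\rangle\}$. A fundamental direction $e$ lies in two of these cones. If they belong to $\nu$ and $\nu'$, then
$$\gamma(u)\ \ge\ \tfrac12\langle\nu+\nu',u\rangle+\tfrac12|\langle\nu-\nu',u\rangle|,\tag{1}$$
with equality on both cones. The linear form $\langle\nu-\nu',\cdot\rangle$ is non-zero and vanishes on $e$.

## 4 Dynamic Location with Barriers and Median Objective

### Structure of the Barrier Distance

The first lemma is standard, see [Kla02]. We include a proof which does not use symmetry.

**Lemma 4.1.** *For every gauge, $d$ is continuous, and $d(x,y)$ is attained by a polygonal path which bends only at points of $\mathcal V$.*

*Proof.* Near each of its points, $\Omega$ is star-shaped with respect to that point. Continuity therefore follows from the triangle inequality.

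Triangulate $\Omega$. By shortcutting inside triangles, any path can be turned into one with at most one segment per triangle. This increases neither its $\gamma$-length nor its Euclidean length. Such paths form a compact family. Among those of minimum $\gamma$-length take one of minimum Euclidean length. A bend outside $\mathcal V$ could be shortcut, contradicting this choice. □

Hence $d$ can be evaluated by a shortest path computation in the visibility graph.

**Lemma 4.2.** *Let $\gamma$ be polyhedral. In polynomial time one can compute an arrangement $\mathcal H$ of rational hyperplanes in $\mathbb R^4$ such that $\Omega\times\Omega$ is a union of closed cells, on each of which $d$ is affine.*

*Proof.* By Lemma 4.1, at every point $d$ agrees with one of the affine functions
$$\langle\nu_l,y-x\rangle\qquad\text{or}\qquad\langle\nu_l,r-x\rangle+d(r,r')+\langle\nu_{l'},y-r'\rangle\quad(r,r'\in\mathcal V).$$
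Let $\mathcal H$ consist of the hyperplanes on which two distinct such functions agree, and those on which $x$ or $y$ lies on the line of an edge of $\Omega$. On an open cell the functions take pairwise different values. By continuity, $d$ agrees with the same one throughout the cell. □

**Corollary 4.3.** *For polyhedral $\gamma$, 1FDynBar can be solved in time $L^{\mathcal O(T)}$, and its decision version is in NP.*

*Proof.* Substitute the pairs $(x_t,x_{t+1})$ and $(x_t,q_{tm})$ into the equations of $\mathcal H$. This gives polynomially many hyperplanes in $\mathbb R^{2T}$. They subdivide $\Omega^T$ into polytopes on which $F$ is affine. So one of the $L^{\mathcal O(T)}$ vertices is optimal, and every vertex has polynomial encoding length. □

### Optimization over a Candidate Set

**Algorithm 1:** Minimizing $F$ over $Z^T$

> **input:** an instance of 1FDynBar and a finite set $Z\subset\Omega$
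>
> 1. $\Phi_1(z):=\sum_m w_{1m}d(z,q_{1m})$ for $z\in Z$.
> 2. For $t=2,\dots,T$ and $z\in Z$:
> $\Phi_t(z):=\sum_m w_{tm}d(z,q_{tm})+\min_{z'\in Z}\{\Phi_{t-1}(z')+v_{t-1}d(z',z)\}$.
> 3. Choose $x_T$ minimizing $\Phi_T$ and trace back the minimizers.

By induction, $\Phi_t(z)$ is the least cost of the first $t$ steps over trajectories in $Z$ ending at $z$. The algorithm uses $\mathcal O(T|Z|(|Z|+M))$ distance evaluations and arithmetic operations.

## 5 Exact Solution of 1FDynBar: Dichotomy Result

### 5.1 Two Directions: Finite Dominating Set

Let $R=2$. After a rational change of coordinates the fundamental directions lie on the axes, so $\gamma$ is linear on each closed quadrant. The edges of $\Omega$ may have any slope. An edge is *slanted* if it is parallel to neither axis.

A *chord* is a maximal horizontal or vertical segment in $\Omega$, possibly a single point. Let $\mathcal{CL}_0$ be the set of chords containing a point of $\mathcal V\cup\mathcal D$. Obtain $\mathcal{CL}_{k+1}$ from $\mathcal{CL}_k$ by adding all chords through endpoints of its members. Let $\mathcal I_k$ be the set of intersection points of horizontal and vertical chords in $\mathcal{CL}_k$.

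A chord outside $\mathcal{CL}_0$ meets $bd(\Omega)$ only in its two endpoints. It is generated at one of them and generates at most one new chord at the other. Thus each round adds at most $4(n+|\mathcal D|)$ chords.

**Theorem 5.1.** *If $R=2$, then $\mathcal I_T$ is an FDS for every choice of weights. It has $\mathcal O((n+|\mathcal D|)^2T^2)$ points, and 1FDynBar is solvable in polynomial time with $\Omega$ as part of the input.*

*Proof.* The size bound follows from the count above. Each reflection applies to a coordinate an affine map determined by an edge of $\Omega$, so the points have polynomial encoding length. In view of Algorithm 1, it remains to prove domination.

Let $X$ be the lexicographically smallest optimal solution. For each term of $F$ choose a path as in Lemma 4.1 and subdivide it at all vertices on it. Apart from segments between points of $\mathcal V\cup\mathcal D$, this yields *legs*. A leg joins $x_t$ either with $x_{t+1}$ or with a point of $\mathcal V\cup\mathcal D$, and has no vertex in its relative interior. If $x_t=x_{t+1}$, we join them by a leg of length zero.

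Put $t$ and $t+1$ into the same *vertical class* if $x_t$ and $x_{t+1}$ are joined by a leg and have the same abscissa. The locations of a class lie on one vertical chord. Define *horizontal classes* in the same way. If $I$ is a vertical and $J$ a horizontal class, all steps in $I\cap J$ have the same location. Form a graph $\Gamma$ on the classes by joining $I$ and $J$ if $I\cap J\ne\emptyset$ and this location lies in the relative interior of a slanted edge.

The earliest step of $I\cap J$ is the earliest step of $I$ or of $J$. If the non-empty intersections are listed by their earliest steps, each therefore involves a class which has not occurred before. Hence $\Gamma$ is a forest with at most $T$ edges. The chords of adjacent classes share an endpoint. So it suffices to show that every component of $\Gamma$ contains a class whose chord is in $\mathcal{CL}_0$.

Suppose some component contains none. For each class $I$ in it, shift the common coordinate of $I$ by $\lambda_I s$, and leave all other classes unchanged. Since the component is a tree, the numbers $\lambda_I\neq0$ can be chosen so that every location on a slanted edge stays on that edge. Call the result $X(s)$. For small $|s|$ the following hold.

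1. *The locations stay in $\Omega$.* A location in $\mathcal V\cup\mathcal D$ does not move. A location on an axis-parallel edge stays on it, since the chord containing that edge is in $\mathcal{CL}_0$. Slanted edges have been taken care of.
2. *A leg with a zero coordinate keeps this zero.* If the leg joins two locations, they are in the same class. Otherwise the corresponding chord is in $\mathcal{CL}_0$, and its class is not shifted.
3. *The legs stay in $\Omega$.* A leg of length zero remains so. A leg contained in an edge stays in that edge. Any other leg has its relative interior in $int(\Omega)$. Its endpoints on the boundary are fixed or slide along their edges, so it stays in $\Omega$ as well.

By 2, the $\gamma$-length of each leg is affine in $s$. By 1 and 3, we obtain an affine upper bound on $F(X(s))$ which is tight at $s=0$. Since $X$ is optimal, this bound is constant. Then both $X(s)$ and $X(-s)$ are optimal, contradicting the lexicographic choice of $X$. □

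### 5.2 Three or More Directions

In this subsection $\gamma$ is polyhedral and $\Omega$ is a fixed region with a hole. Constants may depend on both.

We first show that a hole always creates a concave crease in $d$ whose position is controlled by the demand point. The extremal choice in the proof is borrowed from Klingenberg's study of the injectivity radius [Kli59].

**Lemma 5.2.** *There are rational points $z,q_0\in int(\Omega)$, a rational affine function $A$ and non-zero rational linear forms $\kappa,\kappa'$ such that, near $(z,q_0)$,*
$$d(x,q)=A(x,q)-|\kappa(x-z)-\kappa'(q-q_0)|.$$

*Proof.* Consider all pairs of paths in $\Omega$ which have a common start and a common end and are not homotopic. Let $\rho$ be the infimum of the larger of their two lengths. It is attained by the Arzelà–Ascoli theorem, since length is lower semicontinuous and uniformly close closed curves in $\Omega$ are homotopic. In particular $\rho>0$.

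Let $\sigma_1,\sigma_2$ attain it. Pulling them taut, we may assume that they are polygonal. Both have length $\rho$, for otherwise we could move the start slightly along the longer one. By the definition of $\rho$,
$$\text{paths of length less than }\rho\text{ with the same start and end are homotopic.}\tag{2}$$

Let $x(t)$ be the point at length $t$ along $\sigma_2$. Fix a small $s>0$, let $q$ be the point at length $s$ before the end of $\sigma_1$, and put $t_1:=(\alpha+1)s$. Following $\sigma_1$ gives a path from $x(0)$ to $q$ of length $\rho-s$. Following $\sigma_2$ and then going back along $\sigma_1$ gives a path from $x(t_1)$ to $q$ of length at most $\rho-s$.

Suppose that for every $t\in[0,t_1]$ there is a path $\beta_t$ from $x(t)$ to $q$ of length less than $\rho$. By (2), the homotopy class of "$\sigma_2$ up to $x(t)$, then $\beta_t$" is locally constant in $t$. Comparing $t=0$ and $t=t_1$ shows that $\sigma_1$ and $\sigma_2$ are homotopic, a contradiction. So $d(x(t),q)\ge\rho$ for some $t\in(0,t_1)$. Consequently $t\mapsto d(x(t),q)$ is not convex on $[t_0,t_1]$ for some $t_0>0$.

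Call a hyperplane of $\mathcal H$ *fixed* if its equation involves only $x$. It then corresponds to a line in the plane, and these lines include those of the edges of $\Omega$. For $s$ small enough, $x([t_0,t_1])$ is a segment which meets no fixed line transversally.

Non-convexity persists under small perturbations. Move $q$ to a generic interior point, so that it lies on no hyperplane involving only $q$, and the other hyperplanes define distinct lines in the $x$-plane. Translate the segment slightly into $int(\Omega)$, so that it crosses these lines one at a time and meets no fixed line.

Along this segment $d(\cdot,q)$ has a strictly concave breakpoint. The breakpoint lies on exactly one hyperplane, whose equation involves both $x$ and $q$. Near it, $d$ is an affine function minus a positive multiple of the absolute value of this equation. Take $(z,q_0)$ to be a nearby rational point of the hyperplane. □

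A function is *realizable* on $W\subseteq\Omega$ if, up to an additive constant, it equals $\sum_m w_m d(\cdot,q_m)$ on $W$ for some $q_m\in\Omega$ and $w_m\ge0$.

**Lemma 5.3.** *There is a convex polygon $W\subset int(\Omega)$ with $z\in int(W)$ on which the following functions are realizable with $\mathcal O(1)$ demand points each:*

*(a) every linear function;*

*(b) $|\ell(x)-c|$, where the linear form $\ell$ vanishes on a fundamental direction and $c\in\ell(W)$;*

*(c) $-|\kappa(x)-c|$, where $c\in\kappa(W)$.*

*For rational data the realizations are rational and computable in polynomial time, and their weights do not depend on $c$. Moreover, there are a constant $C$ and a sum $\psi=\sum_l\lambda_l d(\cdot,q_l)$ with $\lambda_l>0$ such that $\psi$ has a constant value $\psi_0$ on $W$, and for every $x\in\Omega$ some $x'\in W$ satisfies*
$$d(x,x')+d(x',x)\le C(\psi(x)-\psi_0).\tag{3}$$

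*Proof.* Let $U\subset\Omega$ be an open disc around $z$ on which Lemma 5.2 applies. Choose rational $u_l\in int(K_l)$ and a small rational $r>0$, and put
$$q_l:=z+ru_l,\qquad W:=\bigcap_l\,(q_l-K_l).$$
This polygon is bounded, contains $z$ in its interior and shrinks to $z$ as $r\to0$. We may assume that $W$ and all $q_l$ lie in $U$.

(a) On $W$ we have $d(x,q_l)=\langle\nu_l,q_l-x\rangle$, and the $\nu_l$ positively span the plane.

(b) Let $\ell(e)=0$ for a fundamental direction $e$. Fix a rational $r'>0$ with $z+r'e\in U$. Take $x^\circ\in W$ with $\ell(x^\circ)=c$ and put $q:=x^\circ+r'e$. If $r$ is small compared with $r'$, then $q\in U$, and (1) is an equality at $q-x$ for all $x\in W$. So $d(x,q)$ is a fixed positive multiple of $|\ell(x)-c|$ plus an affine function. The linear part of the latter is cancelled by (a).

(c) Choose $q$ near $q_0$ with $\kappa'(q-q_0)=c-\kappa(z)$, and use Lemma 5.2 and (a).

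Finally choose rational $\lambda_l>0$ with $\sum_l\lambda_l\nu_l=0$. For all $x\in\Omega$,
$$\psi(x)\ \ge\ \sum_l\lambda_l\gamma(q_l-x)\ \ge\ \sum_l\lambda_l\langle\nu_l,q_l\rangle=:\psi_0 .$$
The middle term is a polyhedral convex function whose set of minimizers is $W$. It therefore exceeds $\psi_0$ by at least a constant times the Euclidean distance $|x-x'|$, where $x'$ is the nearest point of $W$. Also $d(x,x')+d(x',x)=\mathcal O(|x-x'|)$, since either $x\in U$ or $|x-x'|$ is bounded away from zero. This proves (3). □

We use the following consequence of ETH, which follows from the sparsification lemma [IPZ01] and the textbook reductions from 3-SAT. There is a $\delta_0>0$ such that neither Subset Sum nor Partition, with $m$ numbers of $\mathcal O(m)$ bits, can be solved in time $\mathcal O(2^{\delta_0m})$.

**Theorem 5.4.** *Fix a polyhedral gauge with $R\ge3$ and a region $\Omega$ with at least one hole.*

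*(i) The decision version of 1FDynBar in $\Omega$ is NP-complete. This holds even if all $v_t=1$, $M$ is bounded by a constant, and the $w_{tm}$ come from a fixed finite set.*

*(ii) Under ETH there is a $c>0$ such that, for every sufficiently large fixed $T$, the problem with unrestricted $M$ cannot be solved in time $\mathcal O(L^{cT})$.*

*Proof.* We reduce from the following problem. Given an integer $S\ge1$ and $k$ lists of integers $s_{i1},\dots,s_{iN}\in[0,S]$, are there indices $j_1,\dots,j_k$ with $\sum_i s_{ij_i}=S$?

*Coordinates.* Take pairwise non-parallel fundamental directions $e_1,e_2,e_3$. Choose non-zero rational linear forms with $\ell_i(e_i)=0$ and $\ell_1+\ell_2+\ell_3=0$. Write $\kappa=\sum_i\theta_i\ell_i$. The $\theta_i$ are not all equal, and a common constant may be added to them. Lemma 5.3 remains valid if $\kappa$ is multiplied by a non-zero rational. After doing so and renumbering, we have $(\theta_1,\theta_2,\theta_3)=(\theta,1,0)$ with $0<\theta\le1$. Put
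$$a:=\ell_1,\qquad b:=\ell_2,\qquad h:=a+b=-\ell_3,\qquad\text{so that}\qquad\kappa=\theta h+(1-\theta)b .$$

*The choice function.* For $\mathcal C=\{c_1<\dots<c_N\}$ let $\chi(u):=\sum_{j<N}|u-\frac{c_j+c_{j+1}}2|$, and define on the plane
$$\varphi_{\mathcal C}:=\theta\operatorname{dist}(h,\mathcal C)+\big[\theta\chi(h)+(1-\theta)\chi(b)-\chi(\kappa)\big].$$
Since $\chi$ is convex, the bracket is non-negative. It vanishes if no breakpoint of $\chi$ lies strictly between $b$ and $h$. Hence $\varphi_{\mathcal C}\ge\theta\operatorname{dist}(h,\mathcal C)$ everywhere, and $\varphi_{\mathcal C}=0$ if $h\in\mathcal C$ and $|a|$ is at most half the smallest gap of $\mathcal C$.

Comparing slopes shows that $\operatorname{dist}(u,\mathcal C)+\chi(u)=\sum_j|u-c_j|+\text{const}$. Therefore
$$\varphi_{\mathcal C}=\theta\sum_j|h-c_j|+(1-\theta)\chi(b)-\chi(\kappa)+\text{const},\tag{4}$$
a non-negative combination of functions of types (b) and (c).

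*An auxiliary objective.* Let $T:=2k$. Put $e(t):=e_2$ for odd $t$ and $e(t):=e_1$ for even $t$. Define base points by $o_1:=0$ and $o_{t+1}:=o_t+\Lambda e(t)$, where $\Lambda$ is a large constant times $NS$. For $\xi_1,\dots,\xi_T\in\mathbb R^2$, let $a_t,b_t,h_t$ be the values of $a,b,h$ at $\xi_t-o_t$. Let
$$\mathcal C_{2i-1}:=\{4Sj:1\le j\le N\},\qquad\mathcal C_{2i}:=\{4Sj+s_{ij}:1\le j\le N\}.$$
All gaps in these sets are at least $3S$. Let $\bar\nu_t$ be the vector $\frac12(\nu+\nu')$ of (1) for the direction $e(t)$. Define
$$\begin{aligned}G(\xi):={}&|a_1|+|a_T-S|+\sum_{t=1}^T\Big(\varphi_{\mathcal C_t}(\xi_t-o_t)+\operatorname{dist}(a_t,[0,S])\Big)\\&+\sum_{t=1}^{T-1}\Big(\gamma(\xi_{t+1}-\xi_t)-\langle\bar\nu_t,\xi_{t+1}-\xi_t\rangle\Big).\end{aligned}$$
By (1) and the lower bound on $\varphi_{\mathcal C}$, we have $G\ge c_0E\ge 0$ for a constant $c_0>0$, where
$$\begin{aligned}E:={}&|a_1|+|a_T-S|+\sum_t\big(\operatorname{dist}(h_t,\mathcal C_t)+\operatorname{dist}(a_t,[0,S])\big)\\&+\sum_{i\le k}|b_{2i}-b_{2i-1}|+\sum_{i<k}|a_{2i+1}-a_{2i}|.\end{aligned}$$

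Suppose $j_1,\dots,j_k$ is a solution, with partial sums $0=S_0\le\dots\le S_k=S$. Define $\xi$ by
$$(a_{2i-1},h_{2i-1})=(S_{i-1},\,4Sj_i),\qquad(a_{2i},h_{2i})=(S_i,\,4Sj_i+s_{ij_i}).$$
Then $b_{2i}=b_{2i-1}$ and $a_{2i+1}=a_{2i}$. So $\xi_{t+1}-\xi_t$ is a multiple of $e(t)$, and the factor is positive by the choice of $\Lambda$. Every term of $G$ vanishes, and all $\xi_t$ have norm $\mathcal O(kNS)$.

Conversely, suppose $E<1$. Let $4Sj_i'$ and $4Sj_i+s_{ij_i}$ be the points of $\mathcal C_{2i-1}$ and $\mathcal C_{2i}$ nearest to $h_{2i-1}$ and $h_{2i}$. Since $a=h-b$,
$$a_{2i}-a_{2i-1}=4S(j_i-j_i')+s_{ij_i}+\epsilon_i,$$
where $|\epsilon_i|\le\operatorname{dist}(h_{2i-1},\mathcal C_{2i-1})+\operatorname{dist}(h_{2i},\mathcal C_{2i})+|b_{2i}-b_{2i-1}|$. Thus
$$|4S(j_i-j_i')+s_{ij_i}|\le S+E<2S,$$
which forces $j_i=j_i'$. Telescoping now gives $|\sum_is_{ij_i}-S|\le E<1$, so the indices form a solution. Hence $G\ge c_0$ everywhere if no solution exists.

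*The location instance.* Substitute $x_t=z+\eta\xi_t$, where $\eta$ is a small constant divided by $kNS$. The zero of $G$ constructed above then lies in $W^T$, and all offsets $c$ are in the ranges required by Lemma 5.3. On $W$ we have $d(x,y)=\gamma(y-x)$, and $\operatorname{dist}(a,[0,S])=\frac12(|a|+|a-S|-S)$. By (4) and Lemma 5.3 we obtain an instance with $v_t=1$ and
$$F=F_0+\eta G\quad\text{on }W^T,$$
where $F_0$ is a computable rational number. The number of demand points and their total weight are $\mathcal O(N)$ per step.

To each step $t$ add the term $C(2+\sum_mw_{tm})\,\psi(x_t)$, and adjust $F_0$. By (3), moving $x_t$ into $W$ then never increases $F$. The optimal value is therefore $F_0$ if a solution exists, and at least $F_0+\eta c_0$ otherwise. It is $\mathcal O(kN)$ in both cases, so the relative gap is at least $1/\mathrm{poly}(k,N,S)$.

(i) Subset Sum is the case of lists $(0,s_i)$. Here $N=2$, and the weights depend only on whether a step is first, last, odd or even. Membership in NP is Corollary 4.3.

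(ii) We use the usual grouping argument for $k$-SUM, cf. [PW10]. Split the $m$ numbers of a Subset Sum instance into $k$ groups. List the $N=2^{\lceil m/k\rceil}$ subset sums of each group, padding with zeros and replacing sums above $S$ by zero. The location instance has size $2^{m/k}\mathrm{poly}(m)$ and is built within the same time bound. A step without demand may be appended, so $T\in\{2k,2k+1\}$. An $\mathcal O(L^{cT})$ algorithm would solve Subset Sum in time $(2^{3cm}+2^{m/k})\,\mathrm{poly}(m)$. For $c=\delta_0/4$ and $k>1/\delta_0$ this contradicts ETH. □

### 5.3 The Euclidean Norm

The Euclidean norm has no linear pieces, so Lemma 5.3 is not available. We use instead the equilibrium of forces in a weighted network [Gil67]. The condition of Partition appears as the balance of torques.

**Theorem 5.5.** *For the Euclidean norm and $\Omega=[-10,10]^2\setminus\big((-1,1)\times(5,7)\big)$, 1FDynBar is NP-hard, even if $M=1$.*

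*Proof.* Let $s_1,\dots,s_k$ be positive integers with sum $S$. Partition asks for signs $c_i=\pm1$ with $\sum_ic_is_i=0$. Put $T:=6k+2$ and $V:=10^4T^2S$.

Each step has a demand point $q_t$ and a vector $f_t$. Let $p_0:=0$ and $p_t:=p_{t-1}-f_t$. The six middle rows of the table are repeated for $i=1,\dots,k$.

| step | $q_t$ | $f_t$ | $p_t$ | intended $x_t$ |
|---|---|---|---|---|
| first | $(-9,3)$ | $(-V,0)$ | $(V,0)$ | $(-3,3)$ |
| $i.1$ | $(-2,0)$ | $(0,-s_i)$ | $(V,s_i)$ | $(-2,H_{i-1})$ |
| $i.2$ | $(0,8)$ | $(0,s_i)$ | $(V,0)$ | $(c_i,H_i)$ |
| $i.3$ | $(9,9)$ | $(V,V)$ | $(0,-V)$ | $(H_i,H_i)$ |
| $i.4$ | $(9,-9)$ | $(V,-V)$ | $(-V,0)$ | $(H_i,-H_i)$ |
| $i.5$ | $(-9,-9)$ | $(-V,-V)$ | $(0,V)$ | $(-H_i,-H_i)$ |
| $i.6$ | $(-9,9)$ | $(-V,V)$ | $(V,0)$ | $(-H_i,H_i)$ |
| last | $(9,3+2S/V)$ | $(V,0)$ | $(0,0)$ | $(0,H_k)$ |

Here $H_0:=3$ and $H_i:=H_{i-1}+(2+c_i)s_i/V$. The weights are $v_t:=|p_t|$ and $w_t:=|f_t|$; they will be rounded at the end.

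Call the steps $i.2$ *choice steps*. For these let $r_t:=(c_i,7)$, an upper corner of the hole. For all other steps let $r_t:=q_t$. The number $F_0:=\sum_t\langle f_t,r_t\rangle+\sqrt2\,S$ does not depend on the signs. Since $\sum_t\langle p_t,x_{t+1}-x_t\rangle=\sum_t\langle f_t,x_t\rangle$, the difference $F(X)-F_0$ is the sum of the *excesses*
$$v_td(x_t,x_{t+1})-\langle p_t,x_{t+1}-x_t\rangle\qquad\text{and}\qquad w_td(x_t,q_t)-\langle f_t,r_t-x_t\rangle,$$
where $\sqrt2s_i$ is subtracted from the demand excess of step $i.2$. If $y$ is the ordinate of $x_t$, this *choice excess* equals $s_i\big(d(x_t,q_t)-\sqrt2-(7-y)\big)$, which is greater than $-s_i$. All other excesses are non-negative.

If $\sum_ic_is_i=0$, then $H_k=3+2S/V$. In the intended trajectory, $x_{t+1}-x_t$ and $r_t-x_t$ are positive multiples of $p_t$ and $f_t$, and the corresponding segments lie in $\Omega$. So $\min F\le F_0$.

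Conversely, let $F(X)\le F_0+\beta$ with $\beta:=1/(500T^2V)$. We use two facts. First, for $|p|\le2V$ and $|u|\le30$,
$$\det(p,u)^2=|p|^2|u|^2-\langle p,u\rangle^2\le121\,V\big(|p||u|-\langle p,u\rangle\big).\tag{5}$$
Second, by induction on $t$,
$$\det(p_t,x_t)=\sum_{j<t}\det(p_j,x_{j+1}-x_j)+\sum_{j\le t}\det(f_j,r_j-x_j)-\sum_{j\le t}\det(f_j,r_j).\tag{6}$$
The value of $-\det(f_j,r_j)$ is $3V$ at the first step, $2s_i$ at step $i.1$, $c_is_i$ at step $i.2$, and $-3V-2S$ at the last step. At all other steps it is zero.

Every excess other than the choice excesses is at most $S+\beta\le2S$. Apply (6) at a choice step, where the left side is $Vy$. The choice steps contribute at most $10S$ in absolute value to the last two sums together. By (5),
$$|Vy-3V|\le12S+22T\sqrt{2SV}<V,$$
so $y<4$.

If $x_t$ sees $(0,8)$, its abscissa has absolute value at least $8-y$. The choice excess is then at least $s_i(\sqrt2-1)(7-y)>1$. Otherwise the last bend of the shortest path to $(0,8)$ is one of the corners $(\pm1,7)$. Choose $c_i$ accordingly. The choice excess is then at least $|f_t||r_t-x_t|-\langle f_t,r_t-x_t\rangle\ge0$.

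So all excesses are non-negative, hence at most $\beta$, and the first case does not occur. Now (5) and (6) with $t=T$ give
$$\Big|\sum_ic_is_i\Big|\le22T\sqrt{V\beta}<1,$$
and the signs solve Partition.

Rounding the weights to rationals within $\beta/(1000T)$ changes $F$ by less than $\beta/4$. A rational threshold within $\beta/4$ of $F_0+\beta/2$ then separates the two cases. The relative gap is at least $1/\mathrm{poly}(k,S)$. □

## 6 Approximate Solution of 1FDynBar: Dominating Set Result

Rounding each location to a nearby grid point does not give an approximation scheme. A very short move may cross a grid line, and its weight may be arbitrarily large. We therefore let the facility wait at randomly placed checkpoints along its trajectory.

In this section constants depend only on $\gamma$. We assume $|\mathcal D|\ge2$, since otherwise the problem is trivial. The function $\bar d(x,y):=\max\{d(x,y),d(y,x)\}$ is a metric with $d\le\bar d\le\alpha d$. Let $\mu>0$ be a rational lower bound on the $\bar d$-distance of distinct demand points, and let $\Delta$ be an upper bound on the $\bar d$-diameter of $\Omega$. Let $1/\varepsilon\ge4$ be an integer, and put
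$$r_0:=2^{-1/\varepsilon}\varepsilon\mu,\qquad\delta(x):=\min_{q\in\mathcal D}\bar d(x,q),\qquad\omega(x):=\max\{\delta(x),r_0\}.$$

Triangulate $\Omega$. For every $q\in\mathcal D$ and every radius $r=2^jr_0\le2\Delta$ with $j\ge0$, take a square of side $\mathcal O(r)$ containing $\{x:\bar d(x,q)\le r\}$. Divide it into $\varepsilon^{-2}\times\varepsilon^{-2}$ equal squares. Choose one point from each non-empty intersection of a small square with a triangle. Let $Z_\varepsilon$ consist of these points and $\mathcal D$. Then
$$|Z_\varepsilon|=\mathcal O\Big(n\,|\mathcal D|\,\varepsilon^{-4}\big(\varepsilon^{-1}+\log(\Delta/\mu)\big)\Big).$$
For $x\in\Omega$, consider its nearest demand point and the least radius $r\ge\omega(x)$. Since triangles are convex, we find a point $[x]\in Z_\varepsilon$ with
$$\bar d(x,[x])=\mathcal O(\varepsilon^2\omega(x)).\tag{7}$$

**Theorem 6.1.** *Let $\gamma$ be any gauge. For every $T$ and every $X\in\Omega^T$ there is a random $Y\in Z_\varepsilon^T$ such that*

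*(i) $d(y_t,q)\le(1+\mathcal O(\varepsilon))\,d(x_t,q)$ for all $t$, all $q\in\mathcal D$ and every outcome;*

*(ii) $\mathbb E\,d(y_t,y_{t+1})\le(1+\mathcal O(\varepsilon))\,d(x_t,x_{t+1})$ for all $t<T$.*

*Proof.* We modify $X$ twice, with independent randomness, and verify (i) and (ii) for each modification.

*Step 1: Locations very close to a demand point.* Let $r:=2^{-U/\varepsilon}\varepsilon\mu$ with $U$ uniform on $[0,1]$. Move each $x_t$ with $\delta(x_t)\le r$ to its nearest demand point. The distance to that point drops to zero. All other demand points were at $\bar d$-distance at least $\mu/2$, and the displacement is at most $\varepsilon\mu$. This gives (i).

Consider consecutive locations $x,x'$, named so that $\delta(x)\le\delta(x')$. If both move to the same point, their distance becomes zero. If they move to different points, then $\bar d(x,x')\ge\mu/2$ and the increase is at most $2\varepsilon\mu$. If only $x$ moves, the increase is at most $\delta(x)$. For $\delta(x)>0$ this last event has probability at most
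$$\varepsilon\log_2\frac{\delta(x')}{\delta(x)}\ \le\ \frac{2\varepsilon\,\bar d(x,x')}{\delta(x)} .$$
This gives (ii). From now on we may assume that every $x_t$ lies in $\mathcal D$ or satisfies $\omega(x_t)=\delta(x_t)$.

*Step 2: Checkpoints.* Join consecutive locations by shortest paths. Parametrize the resulting curve $\sigma$ by $\gamma$-length, so that $x_t=\sigma(u_t)$ with $u_1=0$ and $u_{t+1}-u_t=d(x_t,x_{t+1})$. Write $\omega(s):=\omega(\sigma(s))$ and define the clock
$$\tau(s):=\int_0^s\frac{du}{\omega(u)} .$$
The function $\omega$ is $\alpha$-Lipschitz in $s$, so $\ln\omega$ is $\alpha$-Lipschitz in $\tau$. While the clock advances by $\varepsilon$, the value of $\omega$ thus changes by a factor of at most $e^{\alpha\varepsilon}$.

Let $U'$ be uniform on $[0,1)$. The *checkpoints* are $s_0:=0$ and the parameters $s_j$, $j\ge1$, with $\tau(s_j)=\varepsilon(j-U')$. If $x_t\in\mathcal D$, put $y_t:=x_t$. Otherwise put $y_t:=[\sigma(s_j)]$ for the last checkpoint $s_j\le u_t$. In both cases, by (7),
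$$\bar d(x_t,y_t)=\mathcal O(\varepsilon\,\delta(x_t)).$$
Since $\delta(x_t)\le\alpha\,d(x_t,q)$ for all $q\in\mathcal D$, this proves (i). It also proves (ii) if $x_t$ or $x_{t+1}$ lies in $\mathcal D$, because then $\delta(x_t),\delta(x_{t+1})\le\alpha\,d(x_t,x_{t+1})$.

In the remaining case we use (7) once more:
$$d\big([\sigma(s_{j-1})],[\sigma(s_j)]\big)\le s_j-s_{j-1}+\mathcal O(\varepsilon^2\omega(s_j))\le(1+\mathcal O(\varepsilon))\,\varepsilon\,\omega(s_j).$$
The distance $d(y_t,y_{t+1})$ is at most the sum of these terms over the checkpoints $s_j\in(u_t,u_{t+1}]$. In clock time the checkpoints have constant intensity $1/\varepsilon$. Therefore
$$\mathbb E\sum_{s_j\in(u_t,u_{t+1}]}\varepsilon\,\omega(s_j)=\int_{u_t}^{u_{t+1}}\omega(s)\,\tau'(s)\,ds=d(x_t,x_{t+1}),$$
which proves (ii). □

**Theorem 6.2.** *Let $\gamma$ be a fixed polyhedral gauge or the Euclidean norm.*

*(i) With $\Omega$ as part of the input, a solution of 1FDynBar with value at most $(1+\varepsilon)\min F$ can be computed deterministically in time polynomial in $L$ and $1/\varepsilon$.*

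*(ii) For the gauges and regions of Theorems 5.4 and 5.5, ETH implies that there is a $c>0$ for which running time $\varepsilon^{-c}L^{\mathcal O(1)}$ is impossible.*

*Proof.* (i) Apply Theorem 6.1 to an optimal $X$. Then $\mathbb E\,F(Y)\le(1+\mathcal O(\varepsilon))F(X)$, so some point of $Z_\varepsilon^T$ satisfies this bound. Algorithm 1 finds the best one. We can choose $\mu$ and $\Delta$ with polynomial encoding length. So the size of $Z_\varepsilon$ and the encoding length of its points are polynomial in $L$ and $1/\varepsilon$. For the Euclidean norm, distances are evaluated with relative error $\varepsilon$. Rescaling $\varepsilon$ by a constant gives the claim.

(ii) For $m$ numbers of $\mathcal O(m)$ bits, the reductions of Theorems 5.4(i) and 5.5 have $L=\mathrm{poly}(m)$ and relative gap $2^{-\mathcal O(m)}$. The stated running time would solve Subset Sum or Partition in time $2^{\mathcal O(cm)}\mathrm{poly}(m)$. For small $c$ this contradicts ETH. □

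The set $Z_\varepsilon$ depends neither on the weights nor on the times at which the demand points occur. Since Theorem 6.1(i) holds for every outcome, the demand sum in $F$ may be replaced by any non-decreasing, positively homogeneous function of the distances $d(x_t,q)$. In particular, $Z_\varepsilon^T$ contains a $(1+\mathcal O(\varepsilon))$-optimal solution for the barrier versions of all four objectives in [MH15, Section 3].

Several trajectories can also be rounded separately. Running the recursion of Algorithm 1 on $Z_\varepsilon^p$ thus gives a fully polynomial scheme for any fixed number $p$ of facilities, where each demand point is served by its nearest facility.

## 7 Conclusion and Future Research

Assuming P $\ne$ NP, the dynamic median problem with polygonal barriers and a fixed rational polyhedral gauge is polynomially solvable exactly if the fundamental directions lie on two lines. With a third direction, one hole of any shape makes it NP-hard, and under ETH an exponent linear in $T$, as in the FDS of [MH15], cannot be avoided. Near-optimal trajectories can nevertheless be computed in polynomial time.

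Several questions are not addressed here. Our hardness results use a hole and numbers encoded in binary, so they say nothing about regions without holes or about strong NP-hardness. The sizes of $\mathcal I_T$ and $Z_\varepsilon$ have not been optimized. Finally, Theorem 6.1 controls the length of a single move only in expectation. The bounds on the distance per time-step proposed in [MH15] therefore need a different rounding.

## References

[CKR05] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

[CR87] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. *Proceedings of FOCS*, pages 49–60, 1987.

[DELM03] M. Dror, A. Efrat, A. Lubiw, and J. S. B. Mitchell. Touring a sequence of polygons. *Proceedings of STOC*, pages 473–482, 2003.

[DW91] Z. Drezner and G. O. Wesolowsky. Facility location when demand is time dependent. *Naval Research Logistics*, 38:763–777, 1991.

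[Gil67] E. N. Gilbert. Minimum cost communication networks. *Bell System Technical Journal*, 46:2209–2227, 1967.

[HK00] H. W. Hamacher and K. Klamroth. Planar Weber location problems with barriers and block norms. *Annals of Operations Research*, 96:191–208, 2000.

[HM04] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *Proceedings of STOC*, pages 291–300, 2004.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[KC81] I. N. Katz and L. Cooper. Facility location in the presence of forbidden regions, I. *European Journal of Operational Research*, 6:166–173, 1981.

[Kla02] K. Klamroth. *Single-Facility Location Problems with Barriers*. Springer, 2002.

[Kli59] W. Klingenberg. Contributions to Riemannian geometry in the large. *Annals of Mathematics*, 69:654–666, 1959.

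[KZ25] M. Kepalas and J. Žilinskas. Global optimization algorithm for the multi-Weber problem with polyhedral barriers. *Informatica*, 36(4):875–902, 2025.

[MH15] A. Maier and H. W. Hamacher. A finite dominating set algorithm for a dynamic location problem in the plane. Preprint, University of Kaiserslautern, 2015.

[MH19] A. Maier and H. W. Hamacher. Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research*, 89:433–484, 2019.

[MUH18] A. Maier, T. Ullmert, and H. W. Hamacher. Multifacility location problems with tree structure and finite dominating sets. Preprint, University of Kaiserslautern, 2018.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proceedings of SODA*, pages 1065–1075, 2010.

[Wes73] G. O. Wesolowsky. Dynamic facility location. *Management Science*, 19:1241–1248, 1973.

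[WW85] J. E. Ward and R. E. Wendell. Using block norms for location modeling. *Operations Research*, 33(5):1074–1090, 1985.
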